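# The Exact Rate of Regularized Huber's M-Estimation for Large Covariance Matrices: When One Step Is Worse Than Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse covariance matrix can be estimated from heavy-tailed data in two steps, by penalizing a robust pilot estimator. It can also be estimated in one step, by minimizing an $\ell_1$-penalized Huber loss over the positive semidefinite cone. We ask whether merging the steps helps. With $n$ samples, dimension $d$, $s$ nonzero entries, $2d\le s\le d^{3/2}$ and bounded fourth moments, we prove that the worst-case Frobenius error of the one-step estimator with its standard tuning is of exact order**
$$\sqrt{\frac{s\log d}{n}}+s^{3/4}\Big(\frac{\log d}{n}\Big)^{5/4}.$$
**It is therefore minimax optimal if and only if $n\gtrsim s^{1/3}\log d$, whereas the known sufficient condition was $n\gtrsim s^{1/2}\log d$. Above the new threshold it agrees with the two-step estimator to first order. Below the threshold it is polynomially worse, even for Gaussian data, while the two-step estimator remains optimal. For the constrained version, no choice of the Huber and penalty parameters restores optimality. The excess error lies entirely in the estimated variances, and capping them removes it.**

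Keywords: Heavy tails, Huber loss, Sparse covariance matrix, Positive-definiteness, Minimax rate

## I. Introduction

An estimator of a large covariance matrix is often required to be sparse, positive definite and insensitive to heavy tails. Each requirement has a standard tool. Thresholding or an $\ell_1$ penalty gives sparsity [2]. Since thresholding can destroy positive-definiteness [3], [4], one adds a log-determinant barrier [5] or an eigenvalue constraint [6]. Heavy tails are handled by a robust loss whose parameter grows with the sample size [7], [8]. Applied to pairwise differences of the observations, the Huber loss estimates all covariances to accuracy $\sqrt{\log d/n}$ under a fourth moment condition [9].

These tools are usually applied in sequence: a robust pilot estimator is computed and then sparsified [10], [11]. Yu, Wei and Zhao [1] put them into a single convex program, with the aim of avoiding an accumulation of error over two steps. They prove the minimax Frobenius rate $\sqrt{s\log d/n}$ for this one-step estimator when $n\gtrsim s^{1/2}\log d$. To our knowledge, this is the best available guarantee for it.

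Because $s\ge d$, that condition restricts the dimension to $d\lesssim(n/\log d)^2$. It comes from a localization argument of the kind used for Huber regression [8], and it looks like an artifact of the proof. Indeed, it disappears if either of two ingredients is removed. Without the positivity requirement, the program splits into scalar problems. With a squared loss in place of the Huber loss, the argument of [6] needs no relation between $n$ and $s$.

This leads to our question: *what does the one-step estimator do when the condition fails, and how does it compare with the two-step estimator?*

We find that the three tools interfere with each other. The penalty pushes the estimate out of the cone, and the estimate must be brought back. The Huber loss charges only linearly for large errors, so the cheapest way back can be to inflate a few variances enormously.

### A. Contributions

- We bound the error of the one-step estimator assuming only $n\gtrsim\log d$. The $\ell_1$ rate of [1] always holds, and its Frobenius rate holds for $n\gtrsim s^{1/3}\log d$. The main new tool is a bound on each row of the error, obtained from complementary slackness.
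- When $n\gtrsim s^{1/3}\log d$, we show that the distance between the one-step and two-step estimators is smaller than the minimax rate by a factor $\sqrt{\log d/n}$.
- We construct a Gaussian model that attains our upper bound when $n\ll s^{1/3}\log d$. For the constrained estimator, we show that no tuning is minimax optimal in this regime.
- We give a one-step estimator that is minimax optimal whenever $n\gtrsim\log d$.

### B. Organization

Sections II and III define the two estimators. Section IV contains the upper and lower bounds, Section V gives the repaired estimator, and Section VI concludes. All proofs are in the Appendix.

### C. Notation

For a matrix $X$, the norms $\|X\|_1$, $\|X\|_F$ and $\|X\|_\infty$ are the entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and $\|X\|_{1,\mathrm{off}}=\sum_{k\ne l}|X_{kl}|$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\otimes$ for the Kronecker product, $e_k$ for a standard basis vector and $\mathbf 1$ for the all-one vector. Throughout,
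$$\delta:=\sqrt{\log d/n}.$$
The constant $C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the number $A$ in Assumption 2 unless stated otherwise. A condition such as $n\ge C\log d$ means that $C$ is sufficiently large.

## II. Prior Art: Two-Step Estimation

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. with covariance matrix $\Sigma^*$. Let $\rho_\alpha$ be the Huber loss, equal to $t^2/2$ for $|t|\le\alpha$ and to $\alpha|t|-\alpha^2/2$ otherwise. Put $z^{kl}_{ij}=(x_{ik}-x_{jk})(x_{il}-x_{jl})/2$ and
$$\ell_{kl}(t)=\binom n2^{-1}\sum_{i<j}\rho_\alpha(t-z^{kl}_{ij}),\qquad L_\alpha(\Sigma)=\sum_{k,l}\ell_{kl}(\Sigma_{kl}).$$
Each $\ell'_{kl}$ is nondecreasing, 1-Lipschitz and bounded by $\alpha$ in absolute value. The pilot estimator of [9] is $\widehat\Sigma^H\in\arg\min L_\alpha$.

For $\lambda,\tau,\epsilon\ge0$, define on $\{\Sigma\succeq\epsilon I\}$ the regularizer
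$$\Omega(\Sigma)=\lambda\|\Sigma\|_{1,\mathrm{off}}-\tau\log\det(\Sigma-\epsilon I),$$
where the last term is omitted if $\tau=0$. The two-step estimator is
$$\widehat\Sigma^P=\arg\min_{\Sigma\succeq\epsilon I}\Big\{\tfrac12\|\Sigma-\widehat\Sigma^H\|_F^2+\Omega(\Sigma)\Big\}.\tag{1}$$
This is the program of [5] or [6] with a robust input. The reasoning behind [6, Thm. 2] uses only the entrywise accuracy of the input, and it gives the error bound $O(\delta\sqrt s)$.

## III. Problem Formulation

The one-step estimator is any
$$\widehat\Sigma\in\arg\min_{\Sigma\succeq\epsilon I}\{L_\alpha(\Sigma)+\Omega(\Sigma)\}.\tag{2}$$
The choices $\epsilon=0<\tau$ and $\tau=0$ give the barrier estimator and the constrained estimator of [1], respectively. Minimizers exist by coercivity, and our results apply to all of them.

The optimality conditions for (2) provide a symmetric $\Xi\in\partial\|\widehat\Sigma\|_{1,\mathrm{off}}$ such that
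$$Z:=\nabla L_\alpha(\widehat\Sigma)+\lambda\Xi\succeq0,\qquad(\widehat\Sigma-\epsilon I)Z=\tau I.\tag{3}$$

We work at the confidence level used in [1]. The *worst-case error* of an estimator is the smallest $R$ such that its Frobenius error is at most $R$ with probability at least $1-4/d$, under every distribution satisfying Assumption 1 below. Our goal is to find this quantity for (2).

## IV. Main Results

### A. Assumptions

**Assumption 1** (model). *For all $k$, $\mathbb E(x_{1k}-\mathbb Ex_{1k})^4\le1$. The matrix $\Sigma^*$ has at most $s-d$ nonzero off-diagonal entries.*

The value 1 only fixes the scale. The assumption implies $\|\Sigma^*\|_\infty\le1$ and $\mathrm{Var}(z_{ij}^{kl})\le2$. We allow $\Sigma^*$ to be singular.

**Assumption 2** (order of the tuning). *For a constant $A\ge1$, both $\alpha\delta$ and $\lambda/\delta$ lie in $[1/A,A]$.*

**Assumption 3** (penalty and barrier levels).

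*(a) $\lambda\ge72(\alpha\delta^2+1/\alpha)$.*

*(b) $\Sigma^*\succeq\epsilon I$. Moreover, either $\tau\le\lambda^2$, or $\Sigma^*\succ\epsilon I$ and $\tau\|(\Sigma^*-\epsilon I)^{-1}\|_\infty\le\lambda/4$.*

For example, one may take $\alpha=1/\delta$, $\lambda=144\delta$, $\epsilon=0$ and $\tau\le\lambda^2$. These assumptions describe the tuning of [1] with explicit constants. The option $\tau\le\lambda^2$ is an addition that requires no knowledge of $\Sigma^*$. Assumption 3 is used only for upper bounds.

**Definition 4.** The event $\mathcal E(\nu,\eta)$ holds if $\|\nabla L_\alpha(\Sigma^*)\|_\infty\le\nu$ and, for every $(k,l)$, at most a fraction $\eta$ of the pairs $i<j$ satisfy $|z_{ij}^{kl}-\Sigma^*_{kl}|>\alpha/2$.

On this event,
$$\ell'_{kl}\text{ has slope between }1-\eta\text{ and }1\text{ on }[\Sigma^*_{kl}-\alpha/2,\ \Sigma^*_{kl}+\alpha/2].\tag{4}$$

### B. Statistical Theory

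We begin with a deterministic description of the error. It does not require the estimator to stay in the region (4).

**Proposition 5.** *Let Assumptions 1 and 3(b) hold, with $\lambda\le1/14$ and $\alpha\ge2$. Suppose that $\mathcal E(\lambda/4,\eta)$ holds with $2\alpha\eta<\lambda$. Then $\|\widehat\Sigma-\Sigma^*\|_1\le52\lambda s$. Moreover, $\widehat\Sigma-\Sigma^*=\Delta^\circ+D$, where $D$ is diagonal and nonnegative, and for an absolute constant $C_0$,*
$$\|\Delta^\circ\|_F\le18\lambda\sqrt s,\qquad\operatorname{tr}D\le\frac{208\lambda^2s}{\alpha},\qquad\|D\|_\infty\le C_0\,\frac{\lambda\sqrt s+\sqrt{\lambda\alpha}}{\alpha}.$$

The last inequality is the key one, as it limits how far the trace of $D$ can concentrate. The next lemma is a version of [1, Prop. 7 and Lemma 8] that also shows the clipped fraction to be $O(\delta^2)$.

**Lemma 6.** *Under Assumptions 1 and 3(a), put $\eta=16/\alpha^2+9\delta^2$. Then $2\alpha\eta<\lambda$, and $\mathcal E(\lambda/8,\eta)$ has probability at least $1-3/d$.*

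**Theorem 7** (upper bound). *Let Assumptions 1–3 hold and $n\ge C\log d$. With probability at least $1-3/d$,*
$$\|\widehat\Sigma-\Sigma^*\|_F\lesssim\delta\sqrt s+\delta^{5/2}s^{3/4}\qquad\text{and}\qquad\|\widehat\Sigma-\Sigma^*\|_1\lesssim\delta s.$$

The first Frobenius term dominates exactly when $s\le\delta^{-6}$, that is, when $n\ge s^{1/3}\log d$. In that range, merging the two steps has no first-order effect.

**Theorem 8** (comparison with two steps). *Under the conditions and on the event of Theorem 7, $\|\widehat\Sigma^P-\Sigma^*\|_F\le8\lambda\sqrt s$. If in addition $n\ge Cs^{1/3}\log d$, then*
$$\|\widehat\Sigma-\widehat\Sigma^P\|_F\lesssim\delta^2\sqrt s.$$

The first assertion is the bound of [6] adapted to (1), and is included for comparison.

### C. Sharpness

**Theorem 9** (lower bound). *Let Assumption 2 hold, and suppose that*
$$n\ge C\log d,\qquad s\ge C\delta^{-6},\qquad 2d\le s\le\delta^2d^2.$$
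*There are a constant $v=v(A)>0$ and a Gaussian distribution satisfying Assumption 1, with $\Sigma^*\succeq vI$, for which the following holds. For any $\epsilon\in[0,v/2]$ and $\tau\in[0,\lambda]$, with probability at least $9/10$,*
$$\Big(\sum_k(\widehat\Sigma_{kk}-\Sigma^*_{kk})^2\Big)^{1/2}\gtrsim\delta^{5/2}s^{3/4}.$$

The condition $s\le\delta^2d^2$ is automatic if $s\le d^{3/2}$, because then $\delta^2d^2\ge s^{-1/3}s^{4/3}$. The example has neither outliers nor small eigenvalues. For $s\gg\delta^{-10}$, the estimator is worse than the zero matrix, whose error is at most $\sqrt s$.

The model consists of about $\delta^{-2}$ groups of strongly correlated variables, and about $\delta\sqrt s$ "hub" variables that are weakly correlated with every group. Soft thresholding tilts the hub–group covariances toward a direction in which the groups have little variance. The one-step estimator compensates by raising the hub variances by about $\delta^2\sqrt s$.

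**Corollary 10** (exact rate). *Let Assumptions 2 and 3(a) hold, with $\epsilon=0$ and $\tau\le\lambda^2$. If $d\ge C$, $n\ge C\log d$ and $2d\le s\le d^{3/2}$, the worst-case error of (2) is of order*
$$\delta\sqrt s+\delta^{5/2}s^{3/4}.$$
*The smallest worst-case error of any nonrandomized estimator is of order $\delta\sqrt s$, and (1) attains it.*

For Gaussian data, one could escape Theorem 9 by letting $\alpha\to\infty$. The heavy-tailed distributions in Assumption 1 rule this out.

**Theorem 11** (no tuning is optimal). *For every $\beta\ge1$ there is $C_\beta$ with the following property. Let $\tau=\epsilon=0$, $2d\le s\le d^{3/2}$ and*
$$C_\beta\log d\le n\le C_\beta^{-1}s^{1/3}\log d.$$
*Then, for all deterministic $\alpha>0$ and $\lambda\ge0$, the worst-case error of (2) exceeds $\beta\delta\sqrt s$.*

## V. A Capped One-Step Estimator

Proposition 5 places the whole excess error on the diagonal. This suggests the estimator
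$$\widehat\Sigma^{\mathrm{cap}}\in\arg\min\Big\{L_\alpha(\Sigma)+\Omega(\Sigma):\ \Sigma\succeq\epsilon I,\ \max_k\Sigma_{kk}\le\alpha\Big\}.\tag{5}$$

**Theorem 12.** *Let Assumptions 1–3 hold and $n\ge C\log d$. With probability at least $1-3/d$,*
$$\|\widehat\Sigma^{\mathrm{cap}}-\Sigma^*\|_F\le18\lambda\sqrt s\qquad\text{and}\qquad\|\widehat\Sigma^{\mathrm{cap}}-\Sigma^*\|_1\le52\lambda s.$$

Problem (5) is convex and has no new tuning parameter. In the splitting algorithm of [1], the only change is that the scalar updates of the diagonal entries are truncated at $\alpha$.

## VI. Conclusion

Combining the Huber loss, the $\ell_1$ penalty and positive-definiteness in one program creates a phase transition at $n\asymp s^{1/3}\log d$. With more samples, the program reproduces the two-step estimator to first order. With fewer, it can be polynomially worse unless its diagonal is capped.

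These are worst-case statements with unoptimized constants, so they do not rule out finite-sample gains in moderate dimension. We have not determined the exact rate in the nearly dense range $s>\delta^2d^2$, where Theorem 7 still gives an upper bound. Theorem 11 does not address data-dependent tuning.

## Appendix A: Proofs of the Theoretical Results

### A. Technical Lemmata

**Lemma 13.** *Let Assumptions 1 and 3(b) hold, with $\lambda\le1/14$ and $\alpha\ge2$. Let $M\succeq\epsilon I$, $\Delta=M-\Sigma^*$ and $\Xi\in\partial\|M\|_{1,\mathrm{off}}$. Suppose that $Z=G+N+\lambda\Xi$ satisfies $Z\succeq0$ and $(M-\epsilon I)Z=\tau I$, where $\|N\|_\infty\le\lambda/4$ and*
$$G_{kl}\Delta_{kl}\ge\tfrac12|\Delta_{kl}|\min(|\Delta_{kl}|,\alpha/2)\quad\text{for all }k,l.\tag{6}$$
*Put $r_{kl}=G_{kl}\Delta_{kl}+\lambda|\Delta_{kl}|$ and $r_{\mathrm{tot}}=\sum_{k,l}r_{kl}$. Then $r_{\mathrm{tot}}\le52\lambda^2s$, and for every $k$,*
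$$\sum_lZ_{kl}\Delta_{kl}\ge\frac12\sum_lr_{kl}-3\lambda\sqrt s.\tag{7}$$

*Proof:* Write $t=|\Delta_{kl}|$ and $q=G_{kl}\Delta_{kl}$. We always have $Z_{kl}\Delta_{kl}\ge q-\frac54\lambda t$. If $t\ge7\lambda$, then (6) gives $\frac74\lambda t\le q/2$. Otherwise $\frac74\lambda t\le13\lambda^2$. Hence
$$Z_{kl}\Delta_{kl}\ge r_{kl}/2-13\lambda^2.\tag{8}$$
For $k\ne l$ we have $\Xi_{kl}\Delta_{kl}=|M_{kl}|-\Xi_{kl}\Sigma^*_{kl}\ge t-2|\Sigma^*_{kl}|$, so also
$$Z_{kl}\Delta_{kl}\ge r_{kl}/2-2\lambda|\Sigma^*_{kl}|.\tag{9}$$
Use (9) at the off-diagonal zeros of $\Sigma^*$ and (8) elsewhere. This gives $\langle Z,\Delta\rangle\ge r_{\mathrm{tot}}/2-13\lambda^2s$.

If $\tau\le\lambda^2$, then $\langle Z,\Delta\rangle=\tau d-\langle Z,\Sigma^*-\epsilon I\rangle\le\lambda^2s$. Otherwise $Z=\tau(M-\epsilon I)^{-1}$, and concavity of $\log\det$ gives
$$\langle Z,\Delta\rangle\le\tau\langle(\Sigma^*-\epsilon I)^{-1},\Delta\rangle\le\lambda\|\Delta\|_1/4\le r_{\mathrm{tot}}/4.$$
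In both cases $r_{\mathrm{tot}}\le52\lambda^2s$.

Let $\sigma$ be the sign vector of row $k$ of $\Sigma^*$. By the Cauchy–Schwarz inequality for the form $\Sigma^*$,
$$\Big(\sum_l|\Sigma^*_{kl}|\Big)^2=(e_k^T\Sigma^*\sigma)^2\le\Sigma^*_{kk}\,\sigma^T\Sigma^*\sigma\le s.$$
Sum (9) over $l\ne k$ and add (8) for $l=k$. Since $13\lambda\le1$, this proves (7). ∎

**Lemma 14.** *If $\alpha\ge2$ and $\mathcal E(\nu,\eta)$ holds with $2\alpha\eta<\lambda$, then $|\widehat\Sigma_{kl}-\Sigma^*_{kl}|<3\alpha/2$ for all $k\ne l$.*

*Proof:* The diagonal is not penalized, so $Z_{kk}\le\alpha$ in (3). Since $Z\succeq0$, it follows that $\|Z\|_\infty\le\alpha$.

Suppose $\widehat\Sigma_{kl}-\Sigma^*_{kl}\ge3\alpha/2$. Then $\Xi_{kl}=1$, and $\rho_\alpha'(\widehat\Sigma_{kl}-z_{ij}^{kl})=\alpha$ for at least a fraction $1-\eta$ of the pairs. Thus $Z_{kl}\ge\alpha(1-2\eta)+\lambda>\alpha$, a contradiction. The other sign is symmetric. ∎

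### B. Proof of Proposition 5

Put $\Delta=\widehat\Sigma-\Sigma^*$, $N=\nabla L_\alpha(\Sigma^*)$ and $G=\nabla L_\alpha(\widehat\Sigma)-N$. As $\eta<1/2$, property (4) and the monotonicity of $\ell'_{kl}$ give (6). Lemma 13 therefore applies, and $\|\Delta\|_1\le r_{\mathrm{tot}}/\lambda\le52\lambda s$.

Let $D$ retain the entries of $\Delta$ that exceed $3\alpha/2$ in absolute value, and put $\Delta^\circ=\Delta-D$. By Lemma 14, $D$ is diagonal. It is nonnegative because $\Delta_{kk}\ge-1$. By (6),
$$\|\Delta^\circ\|_F^2\le6r_{\mathrm{tot}},\qquad D_{kk}\le4r_{kk}/\alpha.\tag{10}$$
This proves the bounds on $\|\Delta^\circ\|_F$ and $\operatorname{tr}D$.

It remains to bound $r_{\mathrm{row}}=\max_k\sum_lr_{kl}$. Let $k$ attain the maximum. Put $\zeta=Ze_k$ and $\Sigma_\epsilon=\Sigma^*-\epsilon I\succeq0$. By (3),
$$\Sigma_\epsilon\zeta=\tau e_k-\Delta\zeta.$$
Assumption 3(b) implies $\tau\le\lambda$, since the diagonal entries of $\Sigma_\epsilon^{-1}$, when it exists, are at least 1. Using (7), $Z_{kk}\le\alpha$ and $D\succeq0$, we get
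$$-e_k^T\Sigma_\epsilon\zeta\ge r_{\mathrm{row}}/2-4\lambda\sqrt s,\qquad\zeta^T\Sigma_\epsilon\zeta\le\lambda\alpha-\zeta^T\Delta^\circ\zeta.$$
The Cauchy–Schwarz inequality gives $(e_k^T\Sigma_\epsilon\zeta)^2\le\zeta^T\Sigma_\epsilon\zeta$. Hence
$$(r_{\mathrm{row}}/2-4\lambda\sqrt s)_+^2\le\lambda\alpha+|\zeta^T\Delta^\circ\zeta|.\tag{11}$$

We have $|\zeta_l|\le|G_{kl}|+2\lambda$. Since $\ell'_{kl}$ is monotone and 1-Lipschitz, $G_{kl}^2\le G_{kl}\Delta_{kl}$, so $\sum_lG_{kl}^2\le r_{\mathrm{row}}$. The numbers $p_l=\lambda\sum_j|\Delta_{lj}|$ have maximum at most $r_{\mathrm{row}}$ and sum at most $r_{\mathrm{tot}}$, so $\sum_lp_l^2\le r_{\mathrm{row}}r_{\mathrm{tot}}$. Consequently,
$$\begin{aligned}|\zeta^T\Delta^\circ\zeta|&\le r_{\mathrm{row}}\|\Delta^\circ\|_F+4\sum_l|G_{kl}|p_l+4\lambda^2\|\Delta\|_1\\&\le7r_{\mathrm{row}}\sqrt{r_{\mathrm{tot}}}+4\lambda r_{\mathrm{tot}}\\&\le51\lambda\sqrt s\,r_{\mathrm{row}}+15\lambda^2s.\end{aligned}$$
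Substituting in (11) and solving the quadratic inequality yields
$$r_{\mathrm{row}}\le\tfrac14C_0\big(\lambda\sqrt s+\sqrt{\lambda\alpha}\big)\tag{12}$$
for an absolute $C_0$. Together with (10), this bounds $\|D\|_\infty$. ∎

### C. Proof of Lemma 6

A U-statistic of order two is an average of means of $n'=\lfloor n/2\rfloor$ independent copies of its kernel [12]. Variance bounds and exponential-moment bounds for such means therefore carry over to it. In particular, suppose the centered kernel is bounded by $K$ and has variance at most $V$. By Bernstein's inequality [13, Thm. 2.10], each one-sided deviation exceeds
$$\sqrt{2Vt/n'}+Kt/(3n')$$
with probability at most $e^{-t}$. We take $t=3\log d$, so that $t/n'\le9\delta^2$.

Let $u=\Sigma^*_{kl}-z_{12}^{kl}$. The kernel $\rho'_\alpha(u)$ has $V\le2$ and $K\le2\alpha$. Its mean is at most $\mathbb E(|u|-\alpha)_+\le\mathbb Eu^2/(4\alpha)$ in absolute value. By a union bound, with probability at least $1-2/d$,
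$$\|\nabla L_\alpha(\Sigma^*)\|_\infty\le6\delta+6\alpha\delta^2+\frac1{2\alpha}\le9\Big(\alpha\delta^2+\frac1\alpha\Big)\le\frac\lambda8.$$

The kernel $1\{|u|>\alpha/2\}$ has mean $p\le8/\alpha^2$, with $V\le p$ and $K\le1$. With probability at least $1-1/d$, each of the corresponding U-statistics is at most $2p+t/n'\le\eta$. Finally, $2\alpha\eta=32/\alpha+18\alpha\delta^2<\lambda$. ∎

### D. Proof of Theorem 7

For small $\delta$ we have $\lambda\le1/14$ and $\alpha\ge2$. On the event of Lemma 6, Proposition 5 gives the $\ell_1$ bound, the bound $\|\Delta^\circ\|_F\lesssim\delta\sqrt s$, and
$$\|D\|_F^2\le\|D\|_\infty\operatorname{tr}D\lesssim(\delta^2\sqrt s+\delta)\,\delta^3s\le\delta^5s^{3/2}+\delta^2s.\qquad∎$$

### E. Proof of Theorem 8

On the event of Lemma 6, property (4) shows that $\ell'_{kl}$ has a unique zero $\widehat\Sigma^H_{kl}$, which lies within $\lambda/4$ of $\Sigma^*_{kl}$. Apply Lemma 13 to (1), with $G=\Delta^P:=\widehat\Sigma^P-\Sigma^*$ and $N=\Sigma^*-\widehat\Sigma^H$. This gives
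$$\|\Delta^P\|_F^2+\lambda\|\Delta^P\|_1\le52\lambda^2s,$$
which proves the first assertion.

If $n\ge Cs^{1/3}\log d$, then (12) gives $r_{\mathrm{row}}<\alpha^2/8$. By (6), the error $\Delta=\widehat\Sigma-\Sigma^*$ then satisfies $\|\Delta\|_\infty<\alpha/2$. Thus $D=0$, and (4) yields
$$\nabla L_\alpha(\widehat\Sigma)=\widehat\Sigma-\widehat\Sigma^H-R,\qquad|R_{kl}|\le\eta(|\Delta_{kl}|+\lambda).$$
So $\widehat\Sigma$ satisfies the optimality condition of (1) with input $\widehat\Sigma^H+R$. Monotonicity of the subdifferential of $\Omega$ gives
$$\begin{aligned}\|\widehat\Sigma-\widehat\Sigma^P\|_F^2&\le\langle R,\Delta-\Delta^P\rangle\\&\le\eta\|\Delta\|_F(\|\Delta\|_F+\|\Delta^P\|_F)+\eta\lambda(\|\Delta\|_1+\|\Delta^P\|_1)\\&\lesssim\eta\lambda^2s\lesssim\delta^4s.\qquad∎\end{aligned}$$

### F. Proof of Theorem 9

The constant $v\le\min(1/40,1/A)$ is fixed in Step 3. Throughout, $\delta$ is small enough in terms of $A$ and $v$. In particular, $\lambda\le v/4$, $\alpha\ge2$ and $\lambda\le\alpha/64$.

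*Step 1: The model.* Put $\kappa=1/80$ and $\varrho=\kappa^6v^4/(20A^4)$. Choose integers as follows:

- $g$ is the power of two in $(v^2/(2\lambda^2),\,v^2/\lambda^2]$;
- $b$ is the largest multiple of 4 with $8gb^2\le s$;
- $h$ is the largest multiple of $g$ with $h\le\varrho b$.

Since $s\ge C\delta^{-6}$, we have $\varrho b\ge g$. Hence
$$g\asymp\delta^{-2},\qquad g\le h\asymp b\asymp\delta\sqrt s.$$
Also $m:=h+gb\le2gb\le v\sqrt s/\lambda\le d$. We call the first $h$ coordinates hubs.

Let $B\in\{\pm1\}^{h\times g}$ be a Hadamard matrix of order $g$ with each row repeated $h/g$ times. Then $B^TB=hI$, and $BB^T/g$ is a 0–1 matrix with unit diagonal. Choose $u,w\in\{\pm1\}^b$ with $\mathbf 1,u,w$ mutually orthogonal. Put
$$a=2\cdot\mathbf 1+u,\qquad y=(\mathbf 1-2u)/\sqrt{5b}.$$
Then $y$ is a unit vector orthogonal to $a$ and $w$, with $y_i^2\le2/b$, and
$$a-\mathbf 1=\tfrac35a-\sqrt{b/5}\,y.\tag{13}$$
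Let the data be centered Gaussian with $\Sigma^*=\Sigma_0\oplus vI_{d-m}$, where
$$\Sigma_0=vI+\begin{pmatrix}(\lambda^2/v)BB^T&\lambda B\otimes a^T\\\lambda B^T\otimes a&vI_g\otimes(aa^T+10ww^T)\end{pmatrix}.$$
Define
$$J_\theta=\begin{pmatrix}\theta\lambda v^{-1/2}B\\v^{1/2}I_g\otimes a\end{pmatrix}.$$
Then $\Sigma_0\succeq vI+J_1J_1^T\succeq vI$. All variances are at most $20v\le1/2$. The support $\mathcal S$ of $\Sigma_0$ has at most $4gb^2\le s/2\le s-d$ elements. So Assumption 1 holds.

*Step 2: The soft-thresholded matrix.* Let $\Xi_0$ be the sign matrix of $\Sigma_0$ with its diagonal set to zero, and put $T=\Sigma_0-\lambda\Xi_0$. Every nonzero entry of $\Sigma_0$ has magnitude at least $\lambda$, so $\Xi_0\in\partial\|T\|_{1,\mathrm{off}}$. The sign matrix of $aa^T+10ww^T$ is $ww^T$. Therefore
$$T=(v+\lambda)I+\begin{pmatrix}(\lambda^2/v-\lambda/g)BB^T&\lambda B\otimes(a-\mathbf 1)^T\\\lambda B^T\otimes(a-\mathbf 1)&I_g\otimes\big(vaa^T+(10v-\lambda)ww^T\big)\end{pmatrix}.$$
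Define
$$U=\begin{pmatrix}B/\sqrt h\\0\end{pmatrix},\quad Y=\begin{pmatrix}0\\I_g\otimes y\end{pmatrix},\quad\mu=\lambda\sqrt{bh/5},\quad\Theta=\kappa^2\mu^2g\asymp\delta^2s.$$
The $2g$ columns of $U$ and $Y$ are orthonormal. By (13) and $\lambda/g\le\lambda^2/(2v)$,
$$T+\mu(UY^T+YU^T)\succeq vI+J_{3/5}J_{3/5}^T\succeq vI.\tag{14}$$

On the other hand, $T$ is far from positive semidefinite. Put $V=U+Y$. Since $\lambda h\ge\lambda g\ge2v$ and $\mu\ge2\lambda h$,
$$\langle VV^T,T\rangle\le g\big(2v+2\lambda+\lambda^2h/v-2\mu\big)\le-\mu g.\tag{15}$$

*Step 3: A good event.* Let $W_{kl}=\ell'_{kl}(T_{kl})+\lambda(\Xi_0)_{kl}$ on $\mathcal S$, and $W_{kl}=0$ elsewhere. Put $\eta=2\lambda/(5\alpha)$. We claim that, with probability at least $9/10$,
$$\mathcal E(\lambda,\eta)\text{ holds}\quad\text{and}\quad\|W\|_F^2\le\Theta.\tag{16}$$

Call sample $i$ large for coordinate $k$ if $x_{ik}^2>\alpha/8$. This has probability $p\le2e^{-\alpha/8}$. Put $j_0=n\lambda/(10\alpha)\ge\log d/(10A^2)$. For small $\delta$ we have $enp/j_0\le e^{-20A^2}$. By Chernoff's bound, a given coordinate has more than $j_0$ large samples with probability at most $(enp/j_0)^{j_0}\le d^{-2}$.

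If neither $i$ nor $j$ is large for $k$ or $l$, then $|z_{ij}^{kl}-\Sigma^*_{kl}|\le\alpha/4+1/2\le\alpha/2$. So, with probability at least $1-1/d$, all the fractions in Definition 4 are at most $4j_0/n=\eta$.

Next, put $N=\nabla L_\alpha(\Sigma^*)$. The kernel of $N_{kl}$ is dominated by $|z_{12}^{kl}-\Sigma^*_{kl}|$, whose sub-exponential norm is at most an absolute multiple of $v$. Bernstein's inequality, transferred as in the proof of Lemma 6, gives $\|N-\mathbb EN\|_\infty\le C_1v\delta$ with probability at least $1-2/d$, where $C_1$ is absolute. We fix $v\le1/(2C_1A)$. Moreover,
$$|\mathbb EN_{kl}|\le\mathbb E|z_{12}^{kl}-\Sigma^*_{kl}|^3/\alpha^2\lesssim\delta^2.$$
Hence $\|N\|_\infty\le\lambda$ on this event.

Finally, $\mathbb EN_{kl}^2\lesssim1/n+\delta^4$. On the events above, (4) gives $|W_{kl}|\le|N_{kl}|+\eta\lambda$, where $\eta\lambda\lesssim\delta^3$. By Markov's inequality, the additional probability that $\|W\|_F^2>\Theta$ is $O(1/\log d+\delta^2)$. Since $d\ge\sqrt s/\delta\ge\delta^{-4}$, the claim follows for small $\delta$. We assume (16) from now on.

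*Step 4: Reduction to the first $m$ coordinates.* If $\Sigma^*_{kl}=0$, then $|\ell'_{kl}(0)|\le\lambda$, so zero minimizes $\ell_{kl}+\lambda|\cdot|$. Set to zero the entries of $\widehat\Sigma$ linking the first $m$ coordinates to the others. This preserves feasibility, and by Fischer's determinant inequality it does not increase the barrier.

The resulting block diagonal matrix is thus also a minimizer. Hence the leading $m\times m$ block $M$ of $\widehat\Sigma$ solves (2) for the first $m$ coordinates.

Write $F=L_\alpha+\lambda\|\cdot\|_{1,\mathrm{off}}$ for that problem. Its matrix $Z$ in (3) is a subgradient of $F$ at $M$. So, for every $M'\succeq\epsilon I$,
$$F(M)\le F(M')+\langle Z,M-M'\rangle\le F(M')+\tau m\le F(M')+\Theta.\tag{17}$$
The last inequality uses $\tau m\le2\lambda gb$ and $\lambda h\ge v^2/(2\lambda)\ge10/\kappa^2$.

*Step 5: Inflating the hub variances is cheap.* Let $\Pi$ be the coordinate projection onto the hubs, and take
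$$M'=T+\kappa\mu YY^T+(\mu/\kappa)\Pi.$$
We have $\Pi\succeq UU^T$ and $\kappa YY^T+\kappa^{-1}UU^T\succeq UY^T+YU^T$. Thus (14) gives $M'\succeq vI$.

The perturbation $\kappa\mu YY^T$ has squared Frobenius norm $\Theta$ and entries at most $\lambda$ in magnitude. It is supported where $|T_{kl}|\ge v-\lambda$, so it changes no sign. It therefore increases $F$ by at most $\|W\|_F\sqrt\Theta+\Theta/2\le3\Theta/2$.

Because the loss is $\alpha$-Lipschitz, the perturbation $(\mu/\kappa)\Pi$ increases $F$ by at most $\alpha h\mu/\kappa$. This is at most $\Theta$ exactly when $h/b\le\kappa^6(g\lambda/\alpha)^2/5$. That inequality holds by the choice of $\varrho$, since $g\lambda/\alpha\ge v^2/(2A^2)$. With (17), we obtain
$$F(M)-F(T)\le\tfrac72\Theta.\tag{18}$$

*Step 6: The minimizer must inflate the hub variances.* Put $E=M-T$ and $\varphi(t)=\frac14|t|\min(|t|,\alpha/4)$. Entries outside $\mathcal S$ contribute nonnegatively to $F(M)-F(T)$. By (4) and convexity, an entry in $\mathcal S$ contributes at least
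$$W_{kl}E_{kl}+\varphi(E_{kl})\ge\tfrac12\varphi(E_{kl})-2W_{kl}^2.$$
Here we used Young's inequality if $|E_{kl}|\le\alpha/4$, and $|W_{kl}|\le2\lambda\le\alpha/32$ otherwise. So (16) and (18) imply
$$\sum_{(k,l)\in\mathcal S}\varphi(E_{kl})\le11\Theta.\tag{19}$$

Since $M\succeq0$, (15) gives $\langle VV^T,E\rangle\ge\mu g$. The matrix $VV^T$ is supported in $\mathcal S$ and has Frobenius norm $2\sqrt g$. We split this inner product into three parts.

First, entries with $|E_{kl}|\le2\alpha$ satisfy $E_{kl}^2\le32\varphi(E_{kl})$. By (19), they contribute at most
$$2\sqrt g\sqrt{352\Theta}\le38\kappa\mu g\le\mu g/2.$$

By Lemma 14, all the remaining entries are diagonal. On them $\varphi(E_{kk})=\alpha|E_{kk}|/16$. Those that are not hubs have weight at most $2/b$ in $VV^T$. Since $\mu\le\lambda b$, they contribute at most $352\Theta/(\alpha b)\le\mu g/4$.

The rest are hub entries, each of weight $g/h$. They must contribute at least $\mu g/4$, so
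$$\sum_{k\le h}|E_{kk}|\ge\mu h/4.$$
As $T$ and $\Sigma_0$ have the same diagonal,
$$\Big(\sum_{k\le h}(\widehat\Sigma_{kk}-\Sigma^*_{kk})^2\Big)^{1/2}\ge\frac{\mu\sqrt h}{4}\asymp\delta^2\sqrt s\,(\delta\sqrt s)^{1/2}=\delta^{5/2}s^{3/4}.\qquad∎$$

### G. Proof of Corollary 10

For a centered random variable $\xi$ with $\mathbb E\xi^4\le1$, let $P_\xi$ be the law of the vector whose first $b_0=\lfloor\sqrt{s/2}\rfloor$ coordinates equal $\xi$ and whose other coordinates vanish. It satisfies Assumption 1.

We use a standard two-point argument, as in [14]. Let $p=\delta^2/4$. Let $\xi=\pm p^{-1/4}$ with probability $p/2$ each, and $\xi=0$ otherwise. The covariance matrix of $P_\xi$ has Frobenius norm $b_0\delta/2$. All observations vanish with probability at least $e^{-2np}=d^{-1/2}>4/d$. Comparison with the point mass at zero shows that every nonrandomized estimator has worst-case error at least $b_0\delta/4\asymp\delta\sqrt s$.

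The upper bounds are Theorems 7 and 8. If $s\le C\delta^{-6}$, the term $\delta^{5/2}s^{3/4}$ is $O(\delta\sqrt s)$. Otherwise, Theorem 9 supplies the matching lower bound. ∎

### H. Proof of Theorem 11

Suppose the worst-case error is at most $\beta\delta\sqrt s$. By the choice of $C_\beta$, we may take $\delta$ small and $d,s$ large in terms of $\beta$. We show that Assumption 2 must hold with $A=A(\beta)$.

Under $P_\xi$, all entries of the leading block share one loss $\ell$, built from nonnegative numbers $z_{ij}$. There are minimizers $\theta_0$ of $\ell$ and $\theta_\lambda$ of $\ell+\lambda|\cdot|$ with $0\le\theta_\lambda\le\theta_0$. Consider the matrix with $\theta_0$ on the diagonal of the block, $\theta_\lambda$ elsewhere in the block, and zeros outside. It is positive semidefinite and minimizes every summand of the objective. Hence every solution of (2) minimizes every summand.

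Since $b_0(b_0-1)\ge s/4$, it follows that for $t\ge0$,
$$\ell'(t)+\lambda>0\quad\Longrightarrow\quad\|\widehat\Sigma-\Sigma^*\|_F\ge\tfrac12\sqrt s\,(\mathbb E\xi^2-t).\tag{20}$$

*Step 1: $\alpha$ is not small.* Put $a=16\max(\alpha,1)$ and $p=a^{-2}$. Let $\xi=\pm\sqrt a$ with probability $p/2$ each, and $\xi=0$ otherwise, so that $\mathbb E\xi^2=1/a$. By Markov's inequality, with probability at least $1/2$ the fraction of nonzero $z_{ij}$ is at most $4p$. In that case, for $t=8p\alpha\le\min(\alpha,1/(2a))$,
$$\ell'(t)\ge(1-4p)t-4p\alpha>0.$$
By (20), $1/(4a)\le\beta\delta$. Hence $\alpha\ge1/(64\beta\delta)\ge2$.

*Step 2: $\lambda$ is not large.* Let $\xi$ be a random sign. Then $z_{ij}\in\{0,2\}$, and their average is the sample variance, which is at most $1+2/n$. Thus $\ell'(t)\ge t-1-2/n$ on $[0,2]$. If $\lambda>4\beta\delta$, then (20) with $t=1-3\beta\delta$ gives a contradiction. Hence $\lambda\le4\beta\delta$.

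*Step 3: $\alpha$ is not large and $\lambda$ is not small.* Choose $\gamma\ge3$ with $\gamma/(16\log\gamma)\ge5\beta$. Put
$$p=\delta^2/\gamma^2,\qquad a=\min(\alpha,\gamma/\delta),\qquad q=\lfloor\log d/(4\log\gamma)\rfloor.$$
Let an observation be zero with probability $1-p$, and otherwise $\sqrt a$ times a vector of independent random signs. Assumption 1 holds, with $\Sigma^*=paI$ and $pa\le\delta$.

Exactly $q$ observations are nonzero with probability at least
$$(np/q)^qe^{-2np}\ge\gamma^{-2q}d^{-2/9}\ge d^{-3/4}>4/d.$$
So for some such sample the assumed error bound holds, and then $\|\widehat\Sigma\|_F\le2\beta\delta d^{3/4}$.

For this sample, group the coordinates whose $n$ observed values coincide. There are at most $2^q\le d^{1/4}$ groups. Let $Q_{kl}=1$ if $k$ and $l$ are in the same group, and $Q_{kl}=0$ otherwise. Then $Q\succeq0$ and $\|Q\|_F\ge d^{7/8}$.

When $Q_{kl}=1$, all $z_{ij}^{kl}$ are nonnegative and $q(n-q)$ of them equal $a/2$. Thus $\ell'_{kl}(0)\le-aq/(2n)$. By (3) and the Lipschitz property of $\ell'_{kl}$,
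$$0\le\langle Z,Q\rangle\le\|Q\|_F^2\Big(\lambda-\frac{aq}{2n}\Big)+\|Q\|_F\|\widehat\Sigma\|_F.$$
Since $q\ge\log d/(8\log\gamma)$, this gives
$$\frac\lambda\delta\ge\frac{\min(\alpha\delta,\gamma)}{16\log\gamma}-2\beta d^{-1/8}.$$
Step 2 now forces $\alpha\delta<\gamma$. Step 1 then gives $\lambda/\delta\ge1/(2048\beta\log\gamma)$.

So Assumption 2 holds with $A=A(\beta)$. We also have $\delta^6s\ge C_\beta^3$, and hence $s\le\delta^2d^2$. Theorem 9 gives, with probability at least $9/10$, an error of at least $c(\beta)(\delta^6s)^{1/4}\delta\sqrt s$ for some $c(\beta)>0$. For large $C_\beta$ this exceeds $\beta\delta\sqrt s$, a contradiction. ∎

### I. Proof of Theorem 12

Work on the event of Lemma 6, and put $M=\widehat\Sigma^{\mathrm{cap}}$ and $\Delta=M-\Sigma^*$. Since $\epsilon\le1<\alpha$, Slater's condition holds for (5). The optimality conditions are (3) with a diagonal multiplier $\Gamma\succeq0$ added to $Z$, where $\Gamma_{kk}>0$ only if $M_{kk}=\alpha$. In particular, $\Gamma_{kk}\Delta_{kk}\ge0$.

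Thus $G=\nabla L_\alpha(M)-\nabla L_\alpha(\Sigma^*)+\Gamma$ satisfies (6). Lemma 13 gives $r_{\mathrm{tot}}\le52\lambda^2s$, and with it the $\ell_1$ bound.

Because $M\succeq0$, the cap implies $\|M\|_\infty\le\alpha$, so $\|\Delta\|_\infty\le3\alpha/2$. By (6), $\|\Delta\|_F^2\le6r_{\mathrm{tot}}\le(18\lambda)^2s$. ∎
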